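# Tree Partitioning Between Two Bounds

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A tree with $n$ vertices and nonnegative integer vertex weights of total $W$ is to be cut into $q$ connected components. The lightest component should be heavy and the heaviest light. It is shown that the size of the trade-off between these two aims is bounded in terms of $q$ alone: the largest possible number of Pareto-optimal pairs (lightest weight, heaviest weight), over all trees and all weights, is $q^{\Theta(\log q)}$. All the pairs, and hence a most uniform partition, are found in $q^{O(\log q)}\,n\log(W+2)$ operations. A partition whose component weights lie between given bounds $l$ and $u$ is found in $O(qn)$ operations, and in $O(n+q^2\log n)$ when $u/l$ is bounded. Unless $(\min,+)$-convolution has a truly subquadratic algorithm, this problem has none either. The partitions between two bounds can also be counted approximately in polynomial time, and sampled exactly uniformly in expected polynomial time.

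KEY WORDS: tree partitioning, Pareto optimality, most uniform partition, shifting, complexity analysis, random sampling

## 1. Introduction

Consider a tree $T$ with $n$ vertices, each vertex $v$ carrying a nonnegative integer weight $w(v)$, and write $W$ for the total weight. Placing *cuts* on $q-1$ distinct edges, $2\le q\le n$, produces a *$q$-partition*. Its *span* is the interval from the weight of its lightest component to that of its heaviest. A $q$-partition is an *$(l,u)$-partition* if its span lies in $[l,u]$. It is *efficient*, and so is its span, if no $q$-partition has a span properly contained in its own.

We treat three problems, in which $0\le l\le u$ are integers.

(a) *Efficient partitions*: List the efficient spans, with one partition for each.

(b) *Partition between two bounds*: Find an $(l,u)$-partition, or report that there is none.

(c) *Counting and sampling*: Estimate the number of $(l,u)$-partitions, and draw one uniformly at random.

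Perl and Schach [12] maximized the left end of the span by shifting cuts, and Becker, Schach, and Perl [2] minimized the right end. Frederickson [5] solved both problems in linear time. These two optima are attained at the extremes of list (a). The full list answers (b) for all bounds at once. It also contains a *most uniform* partition, one minimizing the difference between the heaviest and lightest weights, and a partition minimizing their ratio.

Lucertini, Perl, and Simeone [11] solved problem (b) and the most uniform problem on paths. Most uniform partitions of trees are studied in [10]. We know of no published algorithm for the latter problem whose running time is a function of $q$ times a polynomial in the input length.

For problem (b) on trees, Ito et al. [8] gave an $O(q^4n)$ decision algorithm, and Buchin and Selbach [3] showed how to recover the partition. Akitaya et al. [1] obtained $O(q^3n)$ for bounds specified by a balance tolerance. Their random walk on trees also calls for a solution of the sampling problem in (c), for which they use a heuristic.

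Our main result is that a tree has at most $q^{O(\log q)}$ efficient spans, whatever its size and weights. This is proved in Section 2. In Sections 3 and 4 we solve (b) in $O(qn)$ operations, and also in $O(n+(u/l)q^2\log n)$ when $l\ge1$. This solves (a) in $q^{O(\log q)}n\log(W+2)$ operations. An arithmetic operation on weights counts as one step.

Section 5 contains the lower bounds. Some trees have $q^{\Omega(\log q)}$ efficient spans. Moreover, under the $(\min,+)$-convolution conjecture, the worst-case exponent 2 for problem (b) cannot be lowered. Problem (c) is solved in Section 6.

## 2. The Number of Efficient Spans

The proof has two parts. We first shift the cuts of an efficient partition until its light and heavy components meet only at a few edges, chosen in advance. We then bound how often such a partition can appear and disappear as both bounds increase.

Let the efficient spans be $[l_1,u_1],\dots,[l_N,u_N]$, where $l_1<\dots<l_N$ and therefore $u_1<\dots<u_N$. Put
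$$L=l_N,\qquad U=u_1,\qquad \mu=W/q,\qquad \gamma=U-L .$$
Every span contains $\mu$, so $L\le\mu\le U$. A partition with span $[l_N,u_N]$ has no component lighter than $\mu-\gamma$, so $u_N\le\mu+q\gamma$. Similarly $l_1\ge\mu-q\gamma$. If $\gamma=0$ then $N=1$, so assume $\gamma>0$.

Contract every edge that is cut in no efficient partition, adding the weights of its ends. This does not change the efficient spans. The contraction is used only in the proof. Root the resulting tree, again called $T$, and direct its edges downward. Let $T_e$ be the complete subtree below an edge $e$, and let $Z(e)$ be its weight. Each $T_e$ is a union of components of an efficient partition, so
$$|Z(e)-j\mu|\le q^2\gamma\quad\text{for some } j\in\{1,\dots,q-1\}. \tag{1}$$

Put $\eta=\gamma/(4q^2)$. The *level* of $e$ is $\lfloor Z(e)/\eta\rfloor$. Edges of level zero are *thin*, and the others are *thick*. The thick edges, together with the root, form a subtree.

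A *stretch* is a maximal directed path of thick edges of equal level. Only one thick edge leaves an inner vertex of a stretch, since a second would raise the level. The stretches therefore partition the thick edges.

The inner vertices of a stretch, if there are any, form an *inner cluster*. Each remaining vertex of the thick subtree is a cluster by itself. A *twig* of a cluster is a thin edge leaving one of its vertices. The *body* of a cluster consists of the cluster and the subtrees below its twigs. The body of an inner cluster weighs less than $\eta$, and is joined to the rest of $T$ only by the two end edges of its stretch.

The following edges are *special*:

- the end edges of every stretch;
- for each cluster, its $q$ twigs of largest $Z$, with ties broken in a fixed way, or all its twigs if it has fewer than $q$.

LEMMA 2.1. *There are $O(q^{11})$ special edges.*

PROOF. By (1), only $O(q^5)$ levels occur. The lowest thick edges have disjoint subtrees. If $\mu\ge2q^2\gamma$, each of these subtrees weighs at least $\mu/2$ by (1), so there are at most $2q$ of them. Otherwise there are at most $W/\eta<8q^5$.

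Every stretch lies on a path from the root to a lowest thick edge, and such a path contains at most one stretch of each level. Hence there are $O(q^{10})$ stretches and clusters. □

Consider a partition of a subtree of $T$ in which each component is colored *low* or *high*. Call it *$(a,b)$-regular* if

(i) every low component has weight in $[a,U]$;

(ii) every high component has weight in $[L,b]$;

(iii) every cut between a low and a high component is on a special edge.

If $a\le L$ and $b\ge U$, all its weights lie in $[a,b]$.

LEMMA 2.2. *For every efficient span $[l,u]$, the tree $T$ has an $(l,u)$-regular $q$-partition.*

PROOF. Take a partition with span $[l,u]$. Put $\rho=(L+U)/2$. Color a component low if its weight is at most $\rho$, and high otherwise. A cut violating (iii) is *bad*.

We describe a move that preserves the number of cuts and reduces the number of bad cuts. Thus at most $q-1$ moves are made. After $s$ moves, the low weights will lie in $[l,\rho+sq\eta]$ and the high weights in $[\rho-sq\eta,u]$. Since $sq\eta\le\gamma/4$, this implies (i) and (ii). It also implies that a high component always weighs more than $\eta$. Consequently every component lying below a thin edge, or inside the body of an inner cluster, is low.

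Choose a bad cut $e$, thick if possible. Let it separate a low component $X$ from a high component $Y$.

*Case 1.* The edge $e$ is thick. Not being special, it joins two vertices of an inner cluster, with body $D$. The component $Y$ is too heavy to lie in $D$, so it contains the end edge of the stretch on its side of $e$. Shift the cut from $e$ to that edge.

This transfers $Y\cap D$, of weight less than $\eta$, from $Y$ to $X$. All other cuts incident with $Y\cap D$ are thin and lead to low components. No bad cut is created.

*Case 2.* The edge $e$ is thin, so no thick cut is bad. Then $X$ lies below $e$, and $e$ is on or below a twig of some cluster $C$, with body $D$. The component $Y$ is too heavy to lie below that twig, so it meets $C$.

*Case 2.1.* $C$ is not contained in $Y$. Then $C$ is an inner cluster, and it contains a cut $e'$ between $Y$ and another component $Y'$. This cut is neither special nor bad, so $Y'$ is high. Hence $Y$ contains one end edge of the stretch and $Y'$ contains the other. Move the two cuts $e,e'$ to these two end edges.

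Each of $Y,Y'$ loses less than $\eta$. The component $X$ becomes $X\cup(Y\cap D)\cup(Y'\cap D)$, which has weight in $[l,\eta)$ and stays low. All components in $D$ are now low, and no bad cut is created.

*Case 2.2.* $C$ is contained in $Y$. Let $D$ contain $k\le q-1$ cuts. For each uncut twig of $C$ with a cut below it, shift a topmost such cut up to the twig. This enlarges a low component at the expense of $Y$. If all the cut twigs of $C$ are now special, the move is complete.

Otherwise some twig $f$ that is not special has $Z(f)\ge l$. The $q$ special twigs of $C$ then also have $Z\ge l$. Reassign the $k$ cuts of $D$ to the $k$ heaviest special twigs, and color the subtrees below them low. The weight formerly cut away from $Y$ in $D$ lay below at most $k$ twigs, so $Y$ does not gain weight.

In either event $Y$ loses at most $k\eta$, the other components in $D$ have weights in $[l,\eta)$, and no cut in $D$ is bad. Cuts outside $D$ are unaffected.

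In each case the stated weight ranges are maintained, since $\eta\le\rho$. □

The next proof uses heavy paths [13]. Counting changes by repeated halving is in the spirit of Gusfield's bound for parametric shortest paths [7].

LEMMA 2.3. *Suppose there are $m-1$ special edges, and let $(a_t,b_t)$, $t=1,2,\dots$, be a finite sequence that is nondecreasing in both coordinates. The indices can be divided into at most $(3qm^3)^{1+\log_2m}$ intervals, on each of which the statement "$T$ has an $(a_t,b_t)$-regular $q$-partition" has constant truth value.*

PROOF. Add a special dummy edge above the root. The $m$ special edges form a rooted tree under the relation "lies below." Let $s(e)$ count the special edges at or below $e$.

For special $e$ and $1\le k\le q$, let $A_t(e,k)$ assert that $T_e$ has an $(a_t,b_t)$-regular partition with $k$ components. Let $I(e)$ be the least number of intervals into which the indices can be divided so that every $A_t(f,k)$, with $f$ at or below $e$, is constant on each interval.

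Starting from $e_1=e$, let $e_{i+1}$ be a son of $e_i$ with largest $s$, until a lowest special edge $e_r$ is reached. The other special edges below $e$ are *side edges*. Each topmost side edge $g$ has $s(g)\le s(e)/2$. Overlaying the divisions for these edges gives at most $m\max_g I(g)$ intervals, where an empty maximum is 1. Fix one such interval $J$. On $J$, every $A_t(f,k)$ with $f$ a side edge is constant.

For $1\le i<j\le r+1$, put $T_{ij}=T_{e_i}-T_{e_j}$, where $T_{e_{r+1}}$ is empty. Let $\mathrm{Low}_t(i,j,k)$ assert that $T_{ij}$ can be divided into $k$ components as follows. Some side edges $f$ are cut, none lying below another. Each of their subtrees $T_f$ receives an $(a_t,b_t)$-regular partition. The remainder is divided into components with weights in $[a_t,U]$, which are colored low. Define $\mathrm{High}_t(i,j,k)$ in the same way, with $[L,b_t]$ and the color high.

As $t$ increases within $J$, the possibilities for the subtrees $T_f$ do not change. Hence $\mathrm{Low}_t(i,j,k)$ can change only from true to false, and $\mathrm{High}_t(i,j,k)$ only from false to true. Together these assertions change at most $2qm^2$ times in $J$.

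We claim that they determine every $A_t(e_i,k)$. Namely, $A_t(e_i,k)$ holds if and only if there are $i=i_0<\dots<i_p=r+1$ and $k_1+\dots+k_p=k$ such that, for each $h$, one of $\mathrm{Low}_t(i_{h-1},i_h,k_h)$ and $\mathrm{High}_t(i_{h-1},i_h,k_h)$ holds.

The condition is sufficient because the pieces are joined by special edges. For necessity, take a regular partition, and let $e_{i_1},\dots,e_{i_{p-1}}$ be its cuts among $e_{i+1},\dots,e_r$. From each $T_{i_{h-1}i_h}$ remove the subtrees below the topmost cut side edges. What remains is connected and contains no special cut, so by (iii) it has a single color. This proves the claim.

It follows that $I(e)\le(2qm^2+1)\,m\max_gI(g)$. Since $s$ is at least halved at each step of this recursion, the lemma follows on taking $e$ to be the dummy edge. □

THEOREM 2.4. *Every tree with nonnegative weights has at most $q^{O(\log q)}$ efficient spans.*

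PROOF. Apply Lemma 2.3 to the sequence
$$(l_1,u_1),\ (l_2,u_1),\ (l_2,u_2),\ (l_3,u_2),\ \dots,\ (l_N,u_N).$$
A regular partition exists at each $(l_i,u_i)$, by Lemma 2.2. None exists at $(l_{i+1},u_i)$, since its span would be properly contained in $[l_i,u_i]$. Hence $2N-1\le(3qm^3)^{1+\log_2m}$, where $m=O(q^{11})$ by Lemma 2.1. □

## 3. The Two-Bound Scanning Algorithm

We return to the original tree and root it arbitrarily. Fix $l\le u$, and put $\delta=u-l$. A *piece* consists of a vertex $v$ and the complete subtrees of some of its sons.

A *partial partition* of a piece is a set of $k\le q-1$ cuts such that the component containing $v$ has weight $z\le u$, and every other component has weight in $[l,u]$. Its *state* is $(k,z)$. The state *serves* an integer $x\ge0$ if $l\le z+x\le u$. A table of states of a piece is *adequate* if, whenever some state $(k,z)$ of the piece serves $x$, a state in the table with the same $k$ serves $x$.

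The *cell* of $(k,z)$ is $(k,\lfloor z/(\delta+1)\rfloor)$. To *thin* a table is to keep only the smallest and the largest $z$ in each cell. This is a variant of the merging of nearby weights introduced by Ito et al. [8]. Our saving comes from Lemma 4.1, which counts the cells for all $k$ together.

*The Two-Bound Scanning Algorithm*

1. Visit the vertices in end order. Start the piece at $v$ with the table $\{(0,w(v))\}$, or with the empty table if $w(v)>u$.
2. Attach the subtrees of the sons of $v$ one at a time. For each $(k,z)$ in the current table and each $(k',z')$ in the son's table, generate $(k+k',z+z')$. If $z'\ge l$, also generate $(k+k'+1,z)$.
3. After each attachment, discard the generated pairs with $k\ge q$ or $z>u$. Thin the rest to obtain the new current table.
4. Accept if the final table has a state $(q-1,z)$ with $z\ge l$. Recover the cuts by following pointers from each state to the two that generated it.

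VALIDITY PROOF. Every stored pair is a true state. We show by induction that every table is adequate.

Suppose that $(k+k',z+z')$ serves $x$. Then $(k,z)$ serves $x+z'$, so it can be replaced by a stored state $(k,\bar z)$ doing the same. Now $(k',z')$ serves $x+\bar z$, and can be replaced in turn. For a state $(k+k'+1,z)$ serving $x$, replace $(k,z)$ by a stored state serving $x$, and $(k',z')$ by one serving $0$. So the generated table is adequate.

The values of $z$ that serve $x$ are $\delta+1$ consecutive integers. They meet each cell in an initial or a final segment, so thinning preserves adequacy. Step 4 is correct by adequacy with $x=0$. □

## 4. Complexity Analysis of the Algorithm

LEMMA 4.1. *If $\kappa$ is the largest number of cuts in a state of a piece, then the states of that piece occupy at most $5\kappa+4$ cells.*

PROOF. This is clear if $u=0$. Otherwise let $Z$ be the weight of the piece. Every state satisfies $kl\le Z-z\le ku$ and $0\le z\le u$. Hence $\kappa l\le Z\le(k+1)u$, so $k$ takes at most $2+\kappa\delta/u$ values.

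For fixed $k$, the weight $z$ lies in an interval of length at most $\min(\kappa\delta,u)$. This interval meets at most $2+\min(\kappa,u/(\delta+1))$ cells. Since $\delta\le u$, the product of the two bounds is at most
$$2(2+\kappa)+\frac{\kappa\delta}{u}\Bigl(2+\frac{u}{\delta+1}\Bigr)\le5\kappa+4 .\qquad\square$$

The proof also counts the empty cells lying between occupied cells with the same $k$. Thinning can therefore be done by direct addressing, in time $O(\kappa+1)$ plus the number of generated pairs.

We need one standard summation. Give the vertices nonnegative lengths $\lambda(v)$, and let $(S,S')$ range over the attachments of a son's subtree $S'$ to a piece $S$. Then
$$\sum\min(q,\lambda(S))\,\min(q,\lambda(S'))\le2q\,\lambda(T). \tag{2}$$
To see this, lay the vertices along a line in preorder. The sets $S$ and $S'$ occupy adjacent intervals. Their term is the area of a rectangle of points $(x,y)$ with $x$ in the first interval, $y$ in the second, and $0\le y-x\le2q$. Different attachments give nonoverlapping rectangles.

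THEOREM 4.2. *Problem (b) can be solved in $O(qn)$ operations. If $l\ge1$, it can also be solved in $O(n+(u/l)q^2\log n)$ operations.*

PROOF. By Lemma 4.1, an attachment costs $O(\min(q,|S|)\min(q,|S'|))$. The first bound is (2) with $\lambda\equiv1$.

For the second bound, put $m=W/l$. We may assume $q\le m\le qu/l$, since otherwise there is no partition. Contract all edges with $Z(e)<l$, as these cannot be cut. At most $m$ leaves remain, so there are $O(m)$ attachments at vertices with two or more sons. Take $\lambda(v)=w(v)/l$. A piece $S$ has $\kappa\le\min(q,\lambda(S))$, so each such attachment costs $O(q)$ plus a constant times its term in (2). Their total cost is $O(qm)$.

The vertices with exactly one son form $O(m)$ paths. Split these greedily into *runs*, each of which is a single vertex or has weight less than $l$. Two consecutive runs together weigh at least $l$, so there are $O(m)$ runs. We process each run in one step.

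Let the run be $v_1,\dots,v_r$ from the bottom up, and let $v_0$ be the son of $v_1$. Put $p_i=w(v_1)+\dots+w(v_i)$. At most one of the edges entering $v_0,\dots,v_{r-1}$ can be cut. A state $(k,z)$ at $v_0$ thus yields $(k,z+p_r)$, together with the states $(k+1,p_r-p_i)$ for those $0\le i<r$ with $l\le z+p_i\le u$. By adequacy it suffices to use the stored states $(k,z)$.

For each stored state, the admissible $i$ form an interval, whose ends are found by binary search. The corresponding values $p_r-p_i$ differ by at most $\delta$. So if any of them serves $x$, one of the two extreme values does. We generate only the uncut state and these two extremes, and then discard and thin as before. A run costs $O(q\log n)$, and all prefix sums together cost $O(n)$. □

COROLLARY 4.3. *Problem (a) can be solved, and a most uniform partition found, in $q^{O(\log q)}\,n\log(W+2)$ operations.*

PROOF. Start with $l=0$. By binary search find the least $u\le W$ admitting an $(l,u)$-partition, and stop if there is none. Then find the greatest $l'$ admitting an $(l',u)$-partition. The interval $[l',u]$ is the first efficient span whose left end is at least $l$. Output it with its partition, set $l=l'+1$, and repeat. Theorems 2.4 and 4.2 give the bound. □

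## 5. Lower Bounds

Both lower bounds use the following device. A *scheme* is a rooted tree in which each node $v$ carries a finite nonempty set $X_v$ of integers. A *choice* selects a value $x_v\in X_v$ at every node. The *excess* of $v$ is the sum of the values of its sons, minus $x_v$.

LEMMA 5.1. *Let a scheme have $q\ge2$ nodes, a one-element root set, and all its numbers in $[-B,B]$, where $B$ is a positive integer. Put $M=6qB$. There is a tree of maximum degree at most 3, with $O(\sum|X_v|)$ vertices and nonnegative integer weights, whose $(M-B,M+B)$-partitions correspond to the choices with all excesses in $[-B,B]$. The component belonging to a node weighs $M$ plus its excess. Given the sorted sets $X_v$, the tree can be built in linear time.*

PROOF. Replace a node $v$ with $r$ sons by a vertical path of $\max(1,r)$ vertices, its *spine*. If $v$ is not the root, join the top of its spine to the father's spine by a *stem*, a path of $|X_v|$ edges. Different sons use different vertices of the father's spine. Label the edges of the stem with the elements of $X_v$, decreasing upward.

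Give each inner vertex of a stem the difference of the two adjacent labels as its weight. Give the spine of $v$ total weight
$$M-\max X_v+\sum_{c\text{ son of }v}\min X_c\ \ge\ M-qB .$$
If $r\ge2$, put $M/2$ on the bottom vertex of the spine and the rest on the top vertex. If $q_v$ is the number of nodes at or below $v$, the edge labeled $x$ on the stem of $v$ then has $Z=q_vM-x$.

In an $(M-B,M+B)$-partition, every cut has $Z$ within $qB$ of a multiple of $M$. A spine edge has $Z$ within $qB$ of an odd multiple of $M/2=3qB$, so it is not cut. Two cuts on one stem would enclose a weight of at most $2B<M-B$. Hence the $q-1$ cuts lie one on each of the $q-1$ stems, and their labels form a choice.

Conversely, every choice determines such a set of cuts. The component containing the spine of $v$ has weight $M-x_v+\sum_cx_c$. □

*The cost of problem (b).* The $(\min,+)$-convolution conjecture states that for no $\varepsilon>0$ can the values $\min_{i+j=k}(a_i+b_j)$ of two integer sequences of length $s$ be computed in time $O(s^{2-\varepsilon})$. Here and in the next theorem, factors polylogarithmic in the largest number are ignored.

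Cygan et al. [4] prove that the conjecture is equivalent to the same statement for the following problem, which they call MaxConv UpperBound: given integer sequences $a,b,c$ indexed by $0,\dots,s-1$, decide whether $a_i+b_j\le c_{i+j}$ whenever $i+j<s$.

THEOREM 5.2. *Under the $(\min,+)$-convolution conjecture, problem (b) cannot be decided in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$, even for trees of maximum degree 3 with $u\le2l$.*

PROOF. Add a suitable constant to $a$ and $b$, and twice that constant to $c$, so that all entries lie in $[0,H]$ for an integer $H\ge1$. Take a root with set $\{H+1\}$ and three sons, with sets
$$\{5Hi+a_i\},\qquad\{5Hj+b_j\},\qquad\{-5Hk-c_k\}\qquad(0\le i,j,k<s).$$
Give each of the first two sons $5s$ leaves with set $\{0,H\}$, and give the third $5s$ leaves with set $\{0,-H\}$.

For any $i,j,k$, the leaf values can be chosen so that all excesses below the root lie in $[-H,H]$. The excess of the root lies in $[-H,H]$ exactly when
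$$1\le5H(i+j-k)+a_i+b_j-c_k\le2H+1 ,$$
that is, when $k=i+j$ and $a_i+b_j>c_k$. Apply Lemma 5.1 with $B=5sH$, and take $l=M-H$ and $u=M+H$. The tree has $O(s)$ vertices. □

Since $q\le n$, the exponent of $q$ in the second bound of Theorem 4.2 cannot be lowered under this conjecture.

*Trees with many efficient spans.* Fix $d\ge1$, and put $K=2^d$ and $H=K^d$. For an integer $0\le t<H$, call a choice *$t$-valid* if all its excesses lie in $[t-2H,t+2H]$. This interval contains $[-H,H]$ and lies in $(-3H,3H)$. We construct schemes whose $t$-valid choices read off the digits of $t$.

LEMMA 5.3. *Let $\varphi$ be an integer-valued function on the root set $X$ of a scheme. Suppose that $\varphi(x)<\varphi(x')$ implies both $x'-x\ge4H$ and $\varphi(x')-\varphi(x)\ge4H$. Then a chain of $\lceil\max|\varphi(x)-x|/H\rceil$ nodes can be placed above the root, giving the new root set $\varphi(X)$, so that the following holds for every $t$. Each $t$-valid choice with old root value $x$ has a $t$-valid extension, and every such extension has new root value $\varphi(x)$.*

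PROOF. Let $\varphi_i(x)$ be the median of $x-iH$, $\varphi(x)$, and $x+iH$. Give the $i$th new node the set $\varphi_i(X)$. Since $|\varphi_i(x)-\varphi_{i-1}(x)|\le H$, the values $\varphi_i(x)$ form a valid extension.

If $\varphi(x)<\varphi(x')$, monotonicity of the median gives $\varphi_i(x')\ge\varphi_i(x)+4H$. So consecutive values $\varphi_{i-1}(x),\varphi_i(x')$ with $\varphi(x)\ne\varphi(x')$ would create an excess of absolute value at least $3H$. A valid extension therefore ends at $\varphi(x)$. □

We call this operation *relabeling*. Write $t=\sum_{i=1}^dt_ip_i$, where $p_i=K^{d-i}$ and $0\le t_i<K$.

LEMMA 5.4. *For $1\le i\le d$ there is a scheme $D_i$, with $O(3^id^2K^2)$ nodes and root set $\{5Hj:0\le j<K\}$, with the following property. For every $t$ it has a $t$-valid choice, and every such choice has root value $5Ht_i$. Moreover, in every $t$-valid choice of $D_d$, both $t-2H$ and $t+2H$ occur as excesses.*

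PROOF. We use induction on $i$. Put $G=5HdK$. A *candidate* is a scheme with root set $\{(G+p_i)j:0\le j<K\}$. It *admits* $j$ at $t$ if some $t$-valid choice has root value $(G+p_i)j$. Begin with a root carrying this set, above $(5dK+1)K$ leaves with set $\{0,H\}$. This candidate admits every $j$ at every $t$. We pass it through two filters.

A *filter* with parameter $\theta$ is a new root with set
$$\{Gj'+5HJ'+\theta:\ 0\le j'<K,\ 0\le J'<dK\}.$$
Its sons are the roots of the candidate and of fresh copies of $D_1,\dots,D_{i-1}$, where $D_h$ has been relabeled by $5Hj\mapsto(5H+p_h)j$.

Suppose the choice below the filter is $t$-valid and the candidate takes its $j$th value. The values of the sons then sum to $Gj+5HJ+y$, where
$$J=\sum_{h<i}t_h,\qquad y=\sum_{h<i}t_hp_h+jp_i .$$
The excess of the filter is $5Hm+y-\theta$, where $m=dK(j-j')+(J-J')$. The integer $m$ vanishes exactly when $(j',J')=(j,J)$. The numbers $t$, $y$, and $y+p_i-1$ all lie in $[0,H)$. Hence:

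- for $\theta=-2H$, the excess is permitted exactly when $m=0$ and $y\le t$;
- for $\theta=2H-p_i+1$, it is permitted exactly when $m=0$ and $t\le y+p_i-1$.

Filter values with different $j'$ are at least $5H$ apart, so Lemma 5.3 allows us to relabel according to $j'$. Apply the first filter, and relabel its values to $(G+p_i)j'$, obtaining a new candidate. Apply the second filter to this candidate, and relabel to $5Hj'$. The result is $D_i$, because $j$ passes both filters exactly when $y\le t<y+p_i$, that is, when $j=t_i$.

For $i=d$ we have $p_d=1$ and $y=t$, so the two filters have excesses $t+2H$ and $t-2H$.

All numbers used are $O(HdK^2)$ in absolute value, so each relabeling adds $O(dK^2)$ nodes. The sizes therefore satisfy $|D_i|\le2\sum_{h<i}|D_h|+O(d^2K^2)$, which gives the stated bound. □

THEOREM 5.5. *For every sufficiently large $q$, some tree of maximum degree 3 has at least $2^{\lfloor(\log_2q)/4\rfloor^2}$ efficient spans. Hence the largest possible number of efficient spans is $q^{\Theta(\log q)}$.*

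PROOF. Take $d=\lfloor(\log_2q)/4\rfloor$, and relabel $D_d$ by the constant function $0$. The result has $O(12^dd^2)$ nodes, which is at most $q$ for large $q$. Attach leaves with set $\{0\}$ to its root until there are exactly $q$ nodes, and apply Lemma 5.1 with a sufficiently large $B\ge3H$.

For each $t$, some partition has its span within $[M+t-2H,\,M+t+2H]$. By Lemma 5.4, every such partition has exactly that span. So all $H=2^{d^2}$ of these spans are efficient. The matching upper bound is Theorem 2.4. □

## 6. Counting and Sampling

We combine the cells of Section 3 with geometric rounding of counts, as used for the knapsack problem in [6]. The passage from counting to sampling is that of Jerrum, Valiant, and Vazirani [9].

THEOREM 6.1. *For $0<\varepsilon<1$, the number of $(l,u)$-partitions can be computed within a factor $1\pm\varepsilon$, deterministically, in time polynomial in the input length and $1/\varepsilon$. If there is such a partition, an exactly uniform one can be drawn in expected polynomial time.*

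PROOF. Run the scanning algorithm with a positive integer *mass* attached to each stored state. Initial states have mass 1. A generated state receives the product of the two masses, and the masses of equal states are added. For a table $R$, let $R[k,x]$ be the total mass of its states that have $k$ cuts and serve $x$. Without thinning, the final value of $R[q-1,0]$ would be the required count.

We thin in a different way. Order the states of a cell by $z$, and let their total mass be $P$. Let $P_i$ be the mass of the first $i$ states. Group the states with $P_i\le P/2$ according to $\lfloor\log_{1+\alpha}P_i\rfloor$, where $\alpha=\varepsilon/(2n)$. Move the mass of each group to its first state. Treat the other end of the cell symmetrically. No state is treated twice, and at most one is left untreated.

A division of the cell into an initial and a final segment splits at most one group. Suppose it splits a group on the left, after state $i$. The mass moved across the division is at most $\alpha P_i\le\alpha(P-P_i)$. So the mass of every initial or final segment, and hence every $R[k,x]$, changes by a factor in $[1-\alpha,1+\alpha]$.

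Thinning preserves total mass, which never exceeds $2^n$. It therefore leaves $O(n/\alpha)$ states in each cell. By Lemma 4.1, the running time is polynomial.

When a table $R'$ is attached to $R$, each value $R''[k,x]$ of the generated table is a nonnegative linear combination of values $R[\cdot,\cdot]$, for fixed $R'$. The same holds with $R$ and $R'$ interchanged. Thus the error factors of the two tables multiply. There are $n-1$ thinnings, so the final factor lies between $(1-\alpha)^n\ge1-\varepsilon$ and $(1+\alpha)^n\le1+\varepsilon$.

The same algorithm counts the partitions in which prescribed edges are cut or uncut, by omitting one of the two options in step 2. To sample, take $\varepsilon=1/(10n)$ and decide the edges one at a time, with probabilities proportional to the estimated numbers of completions.

Let $Q$ be the true total count and $\tilde Q$ its estimate. Each partition is produced with a probability $\pi$ that we compute along the way. Since $((1+\varepsilon)/(1-\varepsilon))^n<4/3$, we have $\pi\ge3/(4Q)$. Accept the partition with probability $1/(2\tilde Q\pi)\le1$, and otherwise start again. In one round, every partition is output with the same probability $1/(2\tilde Q)$. The expected number of rounds is $2\tilde Q/Q<3$. □
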